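\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LIM}{\operatorname{LIM}}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{Liquid and glass in a matrix model without disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Langevin dynamics of a symmetric matrix with one potential acting on its eigenvalues and another on its entries. The initial matrix is Gaussian, and the size goes to infinity before the time. For even potentials whose second derivatives are bounded below and grow at most polynomially, we prove Parisi's conjecture that the dynamics is that of a model with quenched disorder. Our main result concerns quartic double wells. At high temperature the correlations decay exponentially. At low positive temperature they have a plateau: after a long waiting time, the mean square displacement over any fixed lag is bounded by a constant which is independent of the lag and vanishes with the temperature. Nevertheless the energy density stays a fixed amount above its minimum. The model therefore freezes without crystallizing.
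\end{abstract}

\section{Introduction}

A spin glass has randomness in its Hamiltonian, and a real glass does not. In 1994 Bouchaud and M\'ezard \cite{BM} and Marinari, Parisi and Ritort \cite{MPR} proposed that a frustrated system can generate its own disorder. Cugliandolo, Kurchan, Parisi and Ritort \cite{CKPR} then saw glassy behaviour in simulations of some very simple matrix models. Parisi \cite{P} drew from this work a conjectural picture. Such a model has crystalline ground states which its dynamics never finds. It evolves instead like a model with quenched disorder, and at low temperature it becomes a glass. Here we prove this picture for continuous variables.

The problem is the following. Let $\Sy$ be the space of real symmetric $N\times N$ matrices. It has dimension $n=N(N+1)/2$ and scalar product $A\cdot B=\frac12\Tr AB^T$. Its standard Gaussian vector is the GOE matrix. We set
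\[
(A,B)=A\cdot B/n,\qquad \|A\|^2=(A,A),\qquad \|A\|_p^p=N^{-1}\Tr|A/\sqrt N|^p .
\]
We write $u[A]$ for a function $u$ applied to each entry, and $u\{A\}=\sqrt N\,u(A/\sqrt N)$ for the same function applied to the spectrum. For a linear isometry $O$ of $\Sy$, consider
\begin{equation}
H(M)=\frac N2\Tr h(OM/\sqrt N)+\frac12\sum_{i,k}f(M_{ik}).
\end{equation}
Its gradient is $\nabla H=F+G$, where $F=O^Th'\{OM\}$ and $G=f'[M]$. The dynamics is
\begin{equation}\label{LANG}
dM_t=-\nabla H(M_t)\,dt+\sqrt{2T}\,dW_t .
\end{equation}
Here $W$ is a standard Brownian motion in $\Sy$, $M_0$ is a GOE matrix, and $O,M_0,W$ are independent.

The choice $O=1$ is the model without disorder. In the \emph{random model}, $O$ is either Haar distributed on $SO(n)$ or, as in \cite{P}, a random symmetric isometry $VDV^T$. In the second case $V$ is Haar distributed and $D$ is a diagonal sign matrix with trace $o(n)$.

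\begin{theorem}\label{EQ}
Let $f,h$ be even $C^2$ functions whose second derivatives are bounded below and grow at most polynomially, and let $T\ge0$. At any finite set of times, the joint empirical law of the entries of $M_t$ and the spectral laws of $OM_t/\sqrt N$ converge in probability as $N\to\infty$, weakly and with all moments. The limits are deterministic, and they are the same for $O=1$ and for both random models.
\end{theorem}

We call $\nu_t$ and $\mu_t$ the limiting laws of the entries and of the eigenvalues. The theorem also defines
\[
C(t,s)=\lim_N(M_t,M_s),\quad d(t,s)=\lim_N\|M_t-M_s\|^2,\quad E(t)=\lim_NH(M_t)/n .
\]
Our main result describes these functions at long times when
\begin{equation}\label{QUART}
f(x)=\la(x^2-1)^2,\qquad h(x)=(x^2-1)^2,\qquad\la>0 .
\end{equation}
Up to scaling this is the quartic Hamiltonian of \cite{P} with the sign of the mass term reversed. It is a soft version of the $\pm1$ model studied there. For $O=1$ the energy vanishes exactly on symmetric Hadamard matrices, which are the crystals.

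\begin{theorem}\label{MAIN}
Take $O=1$, the potentials \eqref{QUART}, and $T>0$. There are constants $T_1,e_*,c_*>0$, depending only on $\la$, such that the following statements hold.
\begin{itemize}
\item[(a)] \emph{Liquid.} If $T\ge T_1$, then $|C(t+\tau,t)|\le e^{-\tau}C(t,t)$ for all large $t$ and all $\tau\ge0$.
\item[(b)] \emph{Glass.} At every temperature $\liminf_{t\to\infty}C(t,t)\ge1/6$, and
\[
\lim_{T\to0}\ \sup_{\tau\ge0}\ \limsup_{t\to\infty}\ d(t+\tau,t)=0 .
\]
In particular, for small $T>0$ we have $\liminf_{t\to\infty}C(t+\tau,t)\ge1/7$ for every $\tau$.
\item[(c)] \emph{No crystallization.} We have $E(t)\ge e_*$ for all $t$ and $T$. On the other hand, for $T\le1/2$ the Gibbs average satisfies $\limsup_N\lan H\ran/n\le c_*T\log(1/T)$.
\end{itemize}
\end{theorem}

Thus the dynamical Edwards--Anderson parameter is zero at high temperature and positive at low temperature. At fixed $N$ the process converges to the Gibbs measure, so (c) shows that the limits $N\to\infty$ and $t\to\infty$ do not commute for small $T$. This is the criterion for metastability used in \cite{P}.

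Rigorous work on such dynamics began with disordered models \cite{BG95}. In the spherical two-spin model the long time behaviour can be computed explicitly \cite{BDG}. For a quadratic interaction it is now known that suitable deterministic coupling matrices behave like orthogonally invariant ones \cite{DLS,GJKP}. Fan, Misiakiewicz, Wang and Wen \cite{FMWW} derive the limiting Langevin dynamics in that setting and analyse its long time behaviour under an assumption of rapid mixing. Our interaction is not quadratic, and (b) concerns the regime where mixing fails. I know of no earlier proof of freezing without crystallization for these matrix models.

Several ingredients have a history. The effect of one entrywise map on an invariant ensemble was found in \cite{SW}, and estimators with three alternating entrywise and spectral steps are analysed in \cite{YD}. Our diagrams are the graph matrices of \cite{AMP}. Their relation to semicircular variables and Chebyshev polynomials is used in \cite{CPTX,PX}, and a similar calculus for vectors appears in \cite{JP}. We reveal a Haar matrix step by step as in \cite{RSF}. The control of response functions by entropy production is an idea of Cugliandolo, Dean and Kurchan \cite{CDK}; see also \cite{LMRRW}. Cloned trajectories were used to study aging in \cite{BBM}.

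Section 2 develops the diagrams, and Section 3 proves Theorem \ref{EQ}. After that we may work in the random model. Section 4 shows that it has no large family of well separated configurations with the same nonlinear forces. Section 5 shows that a system which failed to freeze would produce such a family. The key step is a Hartree--Fock identity for the thermal fluctuations, which holds at every temperature and needs no solution of the aging regime. Section 6 contains the conclusions.

\section{The diagrammatic expansion}

Convergence of random quantities is in probability, and $A\approx B$ means $\|A-B\|\to0$. Fix independent GOE matrices $\xi=(\xi^1,\dots,\xi^d)$.

A \emph{diagram} $\alpha$ is a finite connected simple graph with two distinct ordered roots, in which every vertex lies on a self-avoiding path between the roots. Each edge $e$ carries a polynomial $\psi_e$ on $\mathbb R^d$ with zero Gaussian mean. If $\alpha$ has $v$ inner vertices, we set $Z^\alpha_{ii}=0$ and
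\[
Z^\alpha_{ik}=N^{-v/2}\sum_\varphi\prod_e\psi_e(\xi_{\varphi(e)})\qquad(i\ne k).
\]
The sum runs over injections of the vertices into $\{1,\dots,N\}$ which send the roots to $i,k$.

A diagram is a \emph{series} diagram if some inner vertex separates the roots, and it is \emph{prime} otherwise. Cutting at the separating vertices writes every diagram as a chain of primes. A series diagram has no edge between its roots. Its inner vertices form a connected graph, because each is joined to a separating vertex by a path avoiding the roots.

We write $\alpha\beta$ for two diagrams placed end to end, $\alpha\|\beta$ for two diagrams placed in parallel, and $\alpha^T$ for $\alpha$ with its roots exchanged. Let $\lan\alpha,\beta\ran$ be the sum of $\prod_e\E\,\psi_e\psi_{\iota(e)}$ over the isomorphisms $\iota:\alpha\to\beta$ which preserve the ordered roots. The empty chain has matrix $\sqrt N\,I$ and pairs to $1$ with itself and to $0$ with everything else. The empty parallel composition has all off-diagonal entries equal to $1$. The entrywise product is denoted by $\circ$.

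\begin{lemma}\label{PROD}
For series diagrams $\sigma,\sigma_1,\dots,\sigma_m$ and arbitrary diagrams $\alpha,\beta$,
\begin{align}
Z^\sigma\circ Z^{\sigma_1\|\cdots\|\sigma_m}&=Z^{\sigma\|\sigma_1\|\cdots\|\sigma_m}+\sum_j\lan\sigma,\sigma_j\ran\, Z^{\|_{l\ne j}\sigma_l}+\mathcal E,\label{ENT}\\
N^{-1/2}Z^\alpha Z^\beta&=\sum_{\alpha=\alpha'\gamma,\ \beta=\gamma'\beta'}\lan\gamma^T,\gamma'\ran\, Z^{\alpha'\beta'}+\mathcal E .\label{MAT}
\end{align}
Empty chains are allowed in the last sum, and in both formulae $\E\|\mathcal E\|^2=O(1/N)$.
\end{lemma}

\begin{proof}
Expand a product according to which vertices of the two factors receive the same index, and call those vertices shared. On an edge present in both factors, write $\psi\psi'$ as its mean plus a centred polynomial. Delete the edge when the mean is chosen. This gives finitely many injective sums with centred labels.

Call a vertex \emph{dead} if it has lost all its edges and carries neither external index. Call it live otherwise. A dead vertex is shared, and so are its former neighbours. Suppose there are $a$ live and $b$ dead vertices. Two injections contribute to the second moment only if they use the same edges. Hence that moment, summed over the external indices, is $O(N^{a+2b})$. Let $g$ be the number of identifications beyond those imposed by the product. Restoring the normalization, the term has $\E\|\cdot\|^2=O(N^{b-g})$. We show that $b\le g$ and find the cases of equality. In those cases the dead vertices just give a factor $N^b(1+O(1/N))$.

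In \eqref{ENT} there are $g$ shared inner vertices, so $b\le g$. The case $g=0$ gives the first term. If $b=g>0$, the shared inner vertices form a union of connected components of the interior of each factor. The identification is then an isomorphism of $\sigma$ with one $\sigma_j$, which gives the second term.

In \eqref{MAT} let $i,k$ be the external vertices and $j$ the summation vertex. There are $g+1$ shared vertices, including $j$. On a path in $\alpha$ from $j$ to $i$, the first live vertex is shared. So $b\le g$, and equality means that exactly one shared vertex $w$ is live. In that case every path in $\alpha$ from a dead vertex to $i$ passes through $w$.

If $w=j$, there is no dead vertex, since every other vertex of $\alpha$ has a path to $i$ avoiding $j$. We obtain $Z^{\alpha\beta}$. If $w\ne j$, then $w$ equals $i$ or separates $i$ from $j$. Thus $\alpha=\alpha'\gamma$, with $\gamma$ running from $w$ to $j$. Apart from $w$, all vertices of $\gamma$ are dead and no vertex of $\alpha'$ is shared. In the same way $\beta=\gamma'\beta'$. The identification is an isomorphism of $\gamma^T$ with $\gamma'$, as claimed.
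\end{proof}

Let $\mathcal S$ and $\mathcal P$ be the linear spans of the series and of the prime matrices $Z^\alpha$, with coefficients independent of $N$. The first space is Gaussian for the entries and the second is semicircular for the spectrum.

\begin{lemma}\label{FOCK}
\emph{(i)} Let $S_1,\dots,S_r\in\mathcal S$ be symmetric, with $(S_i,S_j)\to\delta_{ij}$. Then the empirical moments of the entries of $(\xi,\mathbf S)$ tend to those of a standard Gaussian vector $(g,s)\in\mathbb R^{d+r}$. If a polynomial $\phi(g,s)$ is orthogonal to $1,s_1,\dots,s_r$, then $\phi[\xi,\mathbf S]\approx P$ for some symmetric $P\in\mathcal P$.

\emph{(ii)} Let $P_1,\dots,P_p\in\mathcal P$ be symmetric, with $(P_i,P_j)\to\delta_{ij}$. Then the joint normalized traces of $\mathbf P/\sqrt N$ tend to those of free standard semicircular variables $x_1,\dots,x_p$. If a real self-adjoint polynomial $q(x)$ is orthogonal to $1,x_1,\dots,x_p$, then $q\{\mathbf P\}\approx S$ for some symmetric $S\in\mathcal S$.
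\end{lemma}

\begin{proof}
(i) All moments of $Z^\alpha_{ik}$ are bounded, because in a nonzero term every inner index is used at least twice. By interpolation the errors in \eqref{ENT} vanish in every entrywise $L^p$ norm, so \eqref{ENT} can be iterated. Also $\E(\sum_{i,k}Z^\alpha_{ik})^2=O(N^2)$, so the average entry of every diagram tends to zero. With $m=1$ this gives $\lan S_i,S_j\ran=\delta_{ij}$.

Equation \eqref{ENT} is therefore the recursion for Hermite polynomials. Evaluated on $\mathbf S$, the Hermite polynomial with leading term $s_{j_1}\cdots s_{j_m}$ is $\approx S_{j_1}\|\cdots\|S_{j_m}$. Multiplying by a centred polynomial in $\xi$ adds an edge between the roots. This proves the convergence of moments. It also shows that every Hermite polynomial in $(g,s)$ other than $1,s_1,\dots,s_r$ gives an element of $\mathcal P$. We may symmetrize, since $\mathcal P$ is closed under transposition.

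(ii) The errors in \eqref{MAT} satisfy $\|\mathcal E/\sqrt N\|_{\rm op}\le\sqrt{N+1}\,\|\mathcal E\|$, which is bounded in probability. Hence $\|\mathcal E\|_p\to0$ for every finite $p$. The identity $\|Z\|_{2p}^2=\|N^{-1/2}ZZ^T\|_p$ and induction show that every $\|Z^\alpha\|_p$ is bounded in probability. So \eqref{MAT} can be iterated too.

Taking a trace in \eqref{MAT} gives $\lan P_i^T,P_j\ran=\delta_{ij}$. If $Z(j_1\dots j_m)$ denotes the chain formed from $P_{j_1},\dots,P_{j_m}$, we get
\[
N^{-1/2}P_j\,Z(j_1\dots j_m)\approx Z(j\,j_1\dots j_m)+\delta_{jj_1}Z(j_2\dots j_m).
\]
This is the action of free semicircular variables on the full Fock space. Nonempty chains have zero trace, which proves the convergence. The Fock vector of $q$ contains only words of length at least two, and these give elements of $\mathcal S$. We symmetrize as before.
\end{proof}

\section{The equivalent random model}

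\subsection{A finite number of steps}

If symmetric matrices $X,Y$ have eigenpairs $(x_a,v_a)$ and $(y_b,w_b)$, then
\begin{equation}\label{SPEC}
\Tr\,(u(X)-u(Y))(v(X)-v(Y))=\sum_{a,b}(u(x_a)-u(y_b))(v(x_a)-v(y_b))\,(v_a^Tw_b)^2 .
\end{equation}
So $A\mapsto u\{A\}$ is monotone when $u$ is increasing, and it has the same Lipschitz constant as $u$.

A \emph{program} is a finite list of matrices beginning with $\xi^1,\dots,\xi^d$. Each later matrix is either an entrywise function of the earlier ones or $O^Tu\{OA\}$ for an earlier matrix $A$. All functions are odd, Lipschitz and independent of $N$.

\begin{proposition}\label{PROG}
For any program, the joint law of the entries of its matrices $A$ and the spectral law of each $OA/\sqrt N$ converge in the Wasserstein distance $W_2$. The limits are deterministic and are the same for the three choices of $O$.
\end{proposition}

\begin{proof}
Start with a standard Gaussian vector $g\in\mathbb R^d$. A \emph{plan} is a finite sequence of moves of two kinds.
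\begin{itemize}
\item Choose an odd polynomial $\phi_{p+1}(g,s_1,\dots,s_r)$ of norm one, orthogonal to all existing $\phi_j$ and $s_j$. Introduce a new free semicircular variable $x_{p+1}$.
\item Choose an odd real self-adjoint polynomial $q_{r+1}(x_1,\dots,x_p)$ of norm one, orthogonal to all existing $q_j$ and $x_j$. Introduce a new independent Gaussian variable $s_{r+1}$.
\end{itemize}
We claim that in each model every plan is realized by symmetric matrices $\mathbf S,\mathbf P$. This means that they have the limiting moments described in Lemma \ref{FOCK}, and
\begin{equation}\label{REAL}
O\,\phi_j[\xi,\mathbf S]\approx P_j,\qquad OS_j\approx q_j\{\mathbf P\}.
\end{equation}

For $O=1$ we apply Lemma \ref{FOCK} at each move. The new matrix is asymptotically normalized and orthogonal to its predecessors, because the corresponding polynomials are orthonormal.

For Haar $O$, we reveal $O\phi_{p+1}[\xi,\mathbf S]$ at a move of the first kind and $O^Tq_{r+1}\{\mathbf P\}$ at a move of the second kind. The argument is asymptotically of norm one and orthogonal to the space on which the map is already known. Given the past, its normalized orthogonal component is sent to a uniform unit vector $\omega$ in a subspace of bounded codimension. Give $\omega$ an independent Gaussian radius and add independent Gaussian components in the missing directions. The result is a GOE matrix, independent of the past and $\approx\omega$. We take it as the new $P$ or $S$. All of $\xi,\mathbf S,\mathbf P$ are then independent GOE matrices, and the required moments follow from the law of large numbers and asymptotic freeness \cite{AGZ}.

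For symmetric $O$, the known space is spanned by the earlier arguments and their images together. The next argument is still asymptotically orthogonal to it, because $(\phi[\xi,\mathbf S],q\{\mathbf P\})\to0$ for all polynomials $\phi,q$. Indeed, the diagonal of the first matrix is negligible. The off-diagonal terms are centred and uncorrelated, since $\mathbf P$ is independent of $(\xi,\mathbf S)$ and invariant under conjugation by diagonal sign matrices. On the complement of the known space, $O$ is invariant in law under conjugation and has trace $o(n)$. It therefore sends a unit vector $a$ to $ca+\sqrt{1-c^2}\,\omega$, with $c\to0$ and $\omega$ uniform in the remaining directions. We conclude as before.

Now fix $\eps>0$. We construct one plan, valid for all three models, such that each matrix of the program is within $\eps+o(1)$ of a fixed linear combination of the $\phi_j[\xi,\mathbf S]$ and $S_j$. We proceed by induction; earlier errors propagate with the Lipschitz constants of the program.

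An entrywise step gives an odd function of $(g,s)$ with polynomial growth, as does each $\xi^l$. Approximate it in Gaussian $L^2$ by an odd polynomial, and apply Gram--Schmidt to obtain a move of the first kind. Before a spectral step, \eqref{REAL} expresses $OA$ approximately as an odd polynomial in $\mathbf P$. Its limiting spectral law has compact support, so we may approximate $u$ by an odd polynomial. Gram--Schmidt now gives a move of the second kind. In either case no move is needed if the remainder is zero.

The limiting laws of these approximations depend only on the plan and the coefficients. The Hoffman--Wielandt inequality lets us send $\eps$ to zero.
\end{proof}

\subsection{Continuous time}

By \eqref{SPEC}, under the assumptions of Theorem \ref{EQ} the map $\nabla H(M)+KM$ is monotone for some constant $K$.

\begin{lemma}\label{MOM}
On bounded time intervals, $M_t$ is a Lipschitz function of the initial condition and of the noise, the latter taken in the Cameron--Martin norm. All moments of the entries of $M_t$ and of $\|OM_t\|_{\rm op}/\sqrt N$ are bounded. The bounds depend only on $K$, $T$, the interval and the order of the moment.
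\end{lemma}

\begin{proof}
If the noise is shifted by a path $w$, the Euclidean distance $\delta$ between the two solutions satisfies $\dot\delta\le K\delta+\sqrt{2T}\,|\dot w|$. This proves the first claim. Since $M_t$ is odd in $(M_0,W)$, it has mean zero for each $O$. By Gaussian concentration, $A\cdot M_t$ is sub-Gaussian with variance proxy $C\,A\cdot A$. Take $A$ to be a coordinate vector, or $A=O^T(vv^T)$ with $v$ in a $\frac14$-net of the sphere of $\mathbb R^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{EQ}]
If $f',h'$ are Lipschitz, the Euler scheme for \eqref{LANG} is a program. With step $\delta$ its mean square error in $\|\cdot\|$ is $O(\delta)$, uniformly in $N$ and $O$. Proposition \ref{PROG} therefore gives convergence in $W_2$ to common limits.

In general, replace $f'',h''$ by their minima with $L$, keeping $f'(0)=h'(0)=0$. Call the resulting Hamiltonian $H_L$ and the solution $M^L$. The bounds of Lemma \ref{MOM} are uniform in $L$. Hence $\E\|(\nabla H-\nabla H_L)(M_s^L)\|^2\to0$ as $L\to\infty$, uniformly in $N$, $O$ and bounded $s$. Monotonicity and Gronwall's inequality give the same conclusion for $\E\|M_t-M_t^L\|^2$. Finally, Lemma \ref{MOM} upgrades $W_2$ convergence to convergence of all moments, and of their expectations.
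\end{proof}

\section{Frustration}

From now on the potentials are \eqref{QUART}, so we can take $K=4(1+\la)$. Unless stated otherwise, $O$ is Haar distributed on $SO(n)$. By Theorem \ref{EQ}, this does not change the limiting dynamics. ``With high probability'' means with probability tending to one as $N\to\infty$.

\subsection{Two estimates}

\begin{lemma}\label{INC}
There is $\eps_1>0$ such that, with high probability, $|(OA,B)|\le\frac12\|A\|\,\|B\|$ for all $A$ with at most $\eps_1n$ nonzero coordinates and all $B$ of rank at most $\eps_1N$.
\end{lemma}

\begin{proof}
The unit vectors in each class have a $\frac18$-net of size $e^{\theta n}$, where $\theta\to0$ as $\eps_1\to0$. For low rank matrices this is \cite[Lemma 3.1]{CP}. For a fixed pair of unit vectors, $|(OA,B)|>\frac14$ has probability at most $2e^{-n/32}$. A union bound concludes the proof.
\end{proof}

For a real parameter $\kappa$ define the cubic polynomials
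\[
p(x)=f'(x)+\kappa x,\qquad q(x)=h'(x)-\kappa x .
\]
Note that $\nabla H=p[M]+O^Tq\{OM\}$. We shall use the following elementary fact. If a cubic with leading coefficient $a$ has modulus at most $\eps$ at $x$, then $x$ is within $(\eps/|a|)^{1/3}$ of the real part of one of its three roots.

\begin{lemma}\label{VOL}
Given $R,\eta>0$, there is $\eps>0$ with the following property for large $N$. For all $|\kappa|\le R$ and $Q\in\Sy$, the $\eps$-neighbourhood in $\|\cdot\|$ of
\[
\mathcal B=\{B:\ \|B\|_4\le R,\ \|q\{B\}-Q\|\le\eps\}
\]
has Lebesgue volume at most $\eta^n$.
\end{lemma}

\begin{proof}
We choose a small $\gamma$ first and $\eps$ afterwards. Consider the $\lceil\gamma N\rceil$ lowest and the $\lceil\gamma N\rceil$ highest eigenvalues of $Q/\sqrt N$.

Suppose first that these two groups are within distance $\gamma$. Then all but $2\gamma N$ eigenvalues lie in one interval of length $\gamma$. Take $\eps\le\gamma^2$. By Hoffman--Wielandt and the fact above, every matrix in the neighbourhood has spectral law within L\'evy distance $o_\gamma(1)$ of a law supported on three points.

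The spectral law of the GOE obeys a large deviation principle at speed $N^2$. Its rate function has compact level sets and is infinite on laws with an atom \cite{BG97}. The laws supported on at most three points form a closed set. So for any $A$, our neighbourhood has Gaussian measure at most $e^{-An}$ once $\gamma$ is small. The Gaussian density there is at least $C_R^{-n}$, which gives the volume bound. This fixes $\gamma$.

Suppose now that the groups are more than $\gamma$ apart, and let $E_1,E_2$ be their spectral projections. Choose a $\gamma^{-1}$-Lipschitz function $\phi$ with values in $[0,1]$, equal to $0$ on the first group and $1$ on the second. For $B\in\mathcal B$ put $\Phi=\phi(Q/\sqrt N)$ and $\Phi'=\phi(q(B/\sqrt N))$. Since $\Phi'$ commutes with $B$,
\[
E_1BE_2=E_1[B,\Phi-\Phi']E_2 .
\]
H\"older's inequality gives $\|E_1BE_2\|\le CR\sqrt{\eps/\gamma}$. Thus our neighbourhood is bounded, and its projection on a fixed subspace of dimension at least $\gamma^2n$ has norm $o_\eps(1)$. Its volume is at most $C_R^n\,o_\eps(1)^{\gamma^2n}$, as required.
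\end{proof}

We use the lemma as follows. Let $Y_1,\dots,Y_l$ be a bounded number of fixed matrices with bounded norms, and suppose that $Y_l$ is at distance at least $c$ from the span of the others. Given $OY_1,\dots,OY_{l-1}$, the matrix $OY_l$ is uniform on a sphere of radius at least $c$ and bounded codimension. As in Proposition \ref{PROG}, independent randomness turns it into a Gaussian vector at distance $o(1)$, whose density is at most $(2\pi c^2)^{-n/2}$. If $\eta$ is small in terms of $c$, it follows that for large $N$
\begin{equation}\label{HIT}
\mathbb P\big(\operatorname{dist}(OY_l,\mathcal B)\le\eps/2\ \big|\ OY_1,\dots,OY_{l-1}\big)\le2(2\pi c^2)^{-n/2}\eta^n\le9^{-n}.
\end{equation}

\subsection{The crystal is not reached}

\begin{proof}[Proof of Theorem \ref{MAIN}(c)]
Suppose $H(M)\le en$. Since $||x|-1|\le|x^2-1|$, the matrix $M$ is within $C\sqrt e$ of a sign matrix $Y$. Likewise $OM$ is within $C\sqrt e$ of a matrix $B$ with $B^2=NI$. Such a $B$ lies in $\mathcal B$ for $R=1$, $\kappa=0$, $Q=0$. There are $2^n$ sign matrices. By \eqref{HIT}, for a small constant $e_*$ we have $\min H\ge e_*n$ with high probability. Theorem \ref{EQ} now gives $E(t)\ge e_*$.

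For the Gibbs average take $O=1$. Choose a prime $\ell\equiv1\pmod4$ with $\ell\ge N$ and $\ell/N\to1$. The Paley matrix of Legendre symbols $\big(\frac{i-k}\ell\big)$ is symmetric and has operator norm $\sqrt\ell$. Its leading $N\times N$ block $Y$ has off-diagonal entries $\pm1$ and operator norm at most $\sqrt\ell$, so $H(Y)=o(n)$.

Use the law of $Y+\sqrt T\xi$, with $\xi$ a GOE matrix, in the Gibbs variational principle. If $S$ is the Gibbs entropy, we obtain $\lan H\ran-TS\le CnT\log(1/T)+o(n)$. On the other hand $S\le\lan H\ran+\log\int e^{-H}\le\lan H\ran+Cn$. For $T\le1/2$ these two inequalities prove the claim.
\end{proof}

\subsection{Few configurations have the same forces}

\begin{proposition}\label{SIMP}
For every $R\ge1$ there are $k$ and $\eps>0$ such that, with high probability, there are no $|\kappa|\le R$ and $M^1,\dots,M^k$ satisfying all of the following:
\begin{itemize}
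\item[(i)] $\|F(M^j)\|\le R$ and $\|G(M^j)\|\le R$ for all $j$;
\item[(ii)] the Gram matrix $((M^i,M^j))$ has all eigenvalues at least $1/R$;
\item[(iii)] $\|p[M^j]-p[M^1]\|\le\eps$ and $\|q\{OM^j\}-q\{OM^1\}\|\le\eps$ for all $j$.
\end{itemize}
\end{proposition}

\begin{proof}
By (i), the quantities $\|M^j\|$, $\|OM^j\|_4$, $\|p[M^j]\|$ and $\|q\{OM^j\}\|$ are bounded by a constant $R'\ge R$. Put $c=(16R)^{-1/2}$. Let $\eps_0\le c$ be given by Lemma \ref{VOL} for $R'$, with $\eta$ so small that \eqref{HIT} holds.

Approximate the triple $(\kappa,p[M^1],q\{OM^1\})$ by a point $(\kappa_0,Z,Q)$ of a deterministic $\eps$-net. The net has at most $(C/\eps)^{2n+1}$ points. Consider the matrices whose $(i,l)$ entry is the real part of a root of $f'(x)+\kappa_0x=Z_{il}$. There are at most $3^n$ of them, and by (iii) each $M^j$ is within $C\eps^{1/3}$ of one, say $Y^j$. Fix $\eps$ so small that $\|M^j-Y^j\|\le\eps_0/2$ and that every $OM^j$ lies in the set $\mathcal B$ defined by $\kappa_0,Q,\eps_0$. This choice does not depend on $k$.

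Let $k=2l$. For any subspace $V$ of dimension less than $l$, condition (ii) gives $\sum_j\operatorname{dist}(M^j,V)^2\ge l/R$. So some $Y^j$ is at distance at least $(2R)^{-1/2}-c/2\ge c$ from $V$. We can thus select $l$ of the $Y^j$, each at distance at least $c$ from the span of those selected before it. All their images are within $\eps_0/2$ of $\mathcal B$. By \eqref{HIT}, the probability that such a selection exists is at most
\[
(C/\eps)^{2n+1}\,3^{ln}\,9^{-ln}.
\]
This tends to zero if $l$ is large enough.
\end{proof}

\section{Long times}

\subsection{Entropy production}

Let $\rho_t$ be the density of $M_t$ given $O$. Put $b_t=\nabla H+T\nabla\log\rho_t$ and $\sigma(t)=\E\|b_t(M_t)\|^2$, where $\E$ includes the average over $O$. We use two standard facts about the Fokker--Planck equation with $\nabla^2H\ge-K$ \cite[Chapter 11]{AGS}. The free energy $\int H\rho_t+T\int\rho_t\log\rho_t$ decreases at the rate $\int(b_t\cdot b_t)\rho_t$. Moreover this rate, multiplied by $e^{-2Kt}$, is nonincreasing.

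The free energy is at most $Cn$ initially. It is always at least $\frac12\int H\rho_t-T\log\int e^{-H/2T}$. Therefore
\begin{equation}\label{DISS}
\sup_t\E H(M_t)/n+\int_0^\infty\sigma\le C,\qquad\sigma(t)\le e^{2K}\int_{t-1}^t\sigma\quad(t\ge1).
\end{equation}
The constants in this subsection are independent of $N$ and $t$, and uniform for $T\le1$.

The Jacobian of $A\mapsto u\{A\}$ has eigenvalues $(u(x_a)-u(x_b))/(x_a-x_b)$ for $a\le b$, where the $x_a$ are the eigenvalues of $A/\sqrt N$. For our potentials this gives $\Delta H/n\le K(6\|M\|^2-1)$. An integration by parts at time $t$ yields
\begin{equation}\label{FISH}
\E\|\nabla H\|^2+T^2\,\E\|\nabla\log\rho_t\|^2=\sigma(t)+\frac{2T}n\E\Delta H\le\sigma(t)+2KT(6\E\|M_t\|^2-1).
\end{equation}

The two forces are also bounded separately:
\begin{equation}\label{SIX}
\int f'^2\,d\nu_t+\int h'^2\,d\mu_t\le C\qquad(t\ge1).
\end{equation}
To see this, let $G_>$ and $F_>$ be the parts of $G$ and $F$ coming from entries and eigenvalues of modulus greater than $L$. By the energy bound, for a fixed large $L$ the matrix $G_>$ is sparse and $OF_>$ has low rank, with high probability. Lemma \ref{INC} gives
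\[
\|F_>\|^2+\|G_>\|^2\le2\|F_>+G_>\|^2\le C(1+\|\nabla H\|^2).
\]
By \eqref{FISH}, the right side is bounded by a constant with probability at least $\frac12$. The limits in Theorem \ref{EQ} are deterministic, so \eqref{SIX} follows.

Fix any sequence $t_j\to\infty$ and a nonprincipal ultrafilter on the integers. For a bounded quantity depending on $N$ and $t=t_j$, let $\LIM$ denote its limit along the ultrafilter, first in $N$ and then in $j$. The function $t\mapsto\lim_N\int_0^t\sigma$ is bounded and increasing. Hence \eqref{DISS} gives
\begin{equation}\label{ZERO}
\LIM\sup_{0\le s\le\tau}\sigma(t+s)=0\qquad\text{for every }\tau .
\end{equation}
The left side of \eqref{FISH} is nonnegative, so
\begin{equation}\label{LOW}
a:=\LIM\E\|M_t\|^2\ge1/6,\qquad\LIM\E\|\nabla H(M_{t+s})\|^2\le CT\quad(s\ge0).
\end{equation}
As the sequence $t_j$ was arbitrary, this proves the first assertion of Theorem \ref{MAIN}(b).

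\subsection{The liquid}

\begin{proof}[Proof of Theorem \ref{MAIN}(a)]
Let $T\ge1$. In this proof the constants depend only on $\la$. Jensen's inequality gives $(M,\nabla H)\ge K(\|M\|^4-\|M\|^2)$. Together with \eqref{FISH} this yields $K(a^2-a)\le a\sqrt{12KT}$. Hence $a\le C\sqrt T$ and
\[
\LIM\E\|\nabla\log\rho_t\|^2\le12Ka/T\le CT^{-1/2}.
\]

Take a smooth nondecreasing $\phi$ with $|\phi|\le3\eta$ and $\phi(x)=x$ on $[-2\eta,2\eta]$. Apply the identity $\E\operatorname{div}w=-\E\,w\cdot\nabla\log\rho_t$ to $w=\phi[M]$ and to $w=O^T\phi\{OM\}$. We get
\[
\limsup_{t\to\infty}\big(\nu_t[-\eta,\eta]+\mu_t[-\eta,\eta]^2\big)\le C\eta T^{-1/4}.
\]
Set $\eta=cT^{1/4}$, with $c$ so small that both masses are below $\eps_1/2$ at all large times.

Fix such a time $t$. Start a second solution $M'$ from $-M_t$, drive it with the same noise, and put $Y=M-M'$. At a time $s\ge t$, let $Y_1$ be the restriction of $Y$ to the entries where $|M_{ik}|\le\eta$. Let $Y_2=E(OY)E$, where $E$ is the spectral projection of $OM/\sqrt N$ on $[-\eta,\eta]$. With high probability Lemma \ref{INC} applies to $Y_1,Y_2$. It gives $\|Y_1\|\le2\|OY_1-Y_2\|$, and so
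\[
\|Y\|\le3\big(\|Y-Y_1\|+\|OY-Y_2\|\big).
\]
Now use $(x^3-y^3)(x-y)\ge\frac34x^2(x-y)^2$, both for the entries and in \eqref{SPEC}. This gives
\begin{align*}
(Y,\nabla H(M)-\nabla H(M'))&\ge3\la\eta^2\|Y-Y_1\|^2+\tfrac32\eta^2\|OY-Y_2\|^2-K\|Y\|^2\\
&\ge(c'\sqrt T-K)\|Y\|^2 .
\end{align*}
For $T\ge T_1$ the last coefficient is at least $1$. On the exceptional event we use the lower bound $-K\|Y\|^2$, whose contribution vanishes by Lemma \ref{MOM}. Hence $\limsup_N\E\|Y_{t+\tau}\|^2\le4e^{-2\tau}C(t,t)$. By symmetry $2\E(M_{t+\tau},M_t)=\E(Y_{t+\tau},M_t)$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Frozen and fluctuating parts}

A \emph{field} is a family of smooth maps $u:\Sy\to\Sy$, indexed by $N$ and $O$, for which $\|u(0)\|$ and the Lipschitz constant are uniformly bounded. At each $N$ we require the derivatives to have polynomial growth. We write $M$ also for the identity field, $Du$ for the Jacobian, and $\tr=n^{-1}\Tr$ for operators on $\Sy$.

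Let $\sP_r$ be the Markov semigroup of \eqref{LANG} and $\mathcal L$ its generator. The Jacobian of the flow over a time $r$ has norm at most $e^{Kr}$, so $\sP_r$ maps fields to fields. Let $\mathcal K$ be the Hilbert space obtained from the fields with the scalar product
\[
\lan u,v\ran=\LIM\E\,(u(M_t),v(M_t)).
\]

\begin{lemma}\label{SEMI}
The operators $\sP_r$ form a strongly continuous semigroup of self-adjoint contractions on $\mathcal K$. For fields $u,v$ and $s,r\ge0$,
\[
\LIM\E\,(u(M_{t+s+r}),v(M_{t+s}))=\lan\sP_ru,v\ran=:c_{uv}(r).
\]
\end{lemma}

\begin{proof}
At any time $s$, integration by parts gives
\begin{align}
\frac d{ds}\E(u,v)&=-\E(Du\,b_s,v)-\E(u,Dv\,b_s),\label{STAT}\\
\E(u,\mathcal Lv)&=-T\,\E\tr(Du\,Dv^T)-\E(u,Dv\,b_s).\label{IBP}
\end{align}
By \eqref{ZERO} and \eqref{STAT}, the scalar product is unchanged when $t$ is replaced by $t+s$. This proves the formula. With Jensen's inequality it also shows that $\sP_r$ is a contraction.

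By \eqref{IBP}, the derivative in $s$ of $\E(\sP_{r-s}u,\sP_sv)(M_t)$ is $O(\sigma(t)^{1/2})$. So $\sP_r$ is self-adjoint. Finally, \eqref{FISH} gives $\E\|M_{s+r}-M_s\|^2\le Cr$ for $s\ge1$ and $r\le1$, which implies strong continuity.
\end{proof}

By the spectral theorem, $\sP_r$ converges strongly as $r\to\infty$ to an orthogonal projection $\Pi$. We call $\Pi u$ the frozen part of $u$ and $\tilde u=u-\Pi u$ its fluctuating part. The spectral theorem also bounds the total variation of $c_{uv}$ on $[0,\infty)$ by $\|u\|_{\mathcal K}\|v\|_{\mathcal K}$.

The force $G$ is not Lipschitz, so we truncate it. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$. Put $g_L(x)=f'(x)\chi(x/L)$ and $G_L=g_L[M]$. Let $\nu$ be the limit of $\nu_{t_j}$ along the ultrafilter. By \eqref{SIX} it has a bounded sixth moment. Since $\|G_L-G_{L'}\|_{\mathcal K}^2=\int(g_L-g_{L'})^2d\nu$, the $G_L$ converge in $\mathcal K$. We write $\tilde G$ for the fluctuating part of their limit.

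\subsection{A Hartree--Fock identity}

\begin{proposition}\label{HF}
Let $T>0$, suppose $\tilde M\ne0$, and put $\kappa=(T-\lan\tilde M,\tilde G\ran)/\lan\tilde M,\tilde M\ran$. Then for every smooth $\psi$ with compact support,
\begin{equation}\label{STEIN}
\lan\psi[M],\tilde G+\kappa\tilde M\ran=T\int\psi'\,d\nu .
\end{equation}
\end{proposition}

When $M$ and $G$ have no frozen part, \eqref{STEIN} says that $\nu\propto e^{-(f+\kappa x^2/2)/T}$. This is the form of the one-entry law obtained perturbatively in \cite{P}. The proposition shows that it survives for the fluctuations when a frozen part is present.

\begin{proof}
Fix $t\ge1$ and $\tau$, and put $t'=t+\tau$ and $u=\psi[M]$. For $s\in[t,t']$ let $J(s)$ be the Jacobian of $M_{t'}$ with respect to $M_s$. For $w\in\{M,u\}$ put $\hat w=w(M_{t'})-\sP_\tau w(M_t)$. For $v\in\{M,F,G,G_L,\nabla H\}$ define the response and the connected correlation by
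\[
R_{wv}(s)=\E\tr\big[Dw(M_{t'})\,J(s)\,Dv(M_s)\big],\qquad\Gamma_{wv}(s)=\E\,(\hat w,v(M_s)).
\]
We study the expression
\[
I(v)=\int_t^{t'}\big(R_{Mv}\Gamma_{uM}+R_{uM}\Gamma_{Mv}-R_{MM}\Gamma_{uv}-R_{uv}\Gamma_{MM}\big)\,ds ,
\]
which is linear in $v$.

\smallskip
\emph{Step 1: $I(F)\to0$ as $N\to\infty$.} In this step constants may depend on $t$ and $\tau$. Let $A$ be an antisymmetric operator on $\Sy$. Along the curve $Oe^{\theta A}$, the drift in \eqref{LANG} has derivative $AF-DF\,AM$. By Lemma \ref{MOM}, $\|F(M_s)\|$ and $\|DF(M_s)\|_{\rm op}$ have bounded moments. Hence, at fixed noise and initial condition,
\begin{equation}\label{LIPO}
\|\partial_AM_s\|\le\Theta\,\|A\|_{\rm op}\qquad(s\le t'),
\end{equation}
where $\Theta$ does not depend on $A$ and has bounded moments. The same kind of bound holds for $F(M_s)$ and $\hat w$.

An overlap of two such quantities therefore has gradient $O(1)$ in $O$ and $O(n^{-1/2})$ in the Gaussian data, in mean square. Haar measure on $SO(n)$ has Poincar\'e constant $O(1/n)$ \cite[Section 4.4]{AGZ}. So all these overlaps have variance $O(1/n)$.

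Use the natural orthonormal basis $e_a$ of $\Sy$, and let $\partial_{ab}$ be the derivative along $A_{ab}=e_ae_b^T-e_be_a^T$. Let $\Psi_{ab}(O,y)$ be the covariance of the coordinates $M_a$ and $u_b$ after time $\tau$, for the process started at $y$. Invariance of Haar measure gives
\begin{equation}\label{HAAR}
\sum_{a,b}\E\,\partial_{ab}\big[\Psi_{ab}(O,M_t)\big]=0 .
\end{equation}

We first show that the part of the derivative acting on $M_t$ is negligible. This is what removes the whole history before time $t$. Given $y$, the vectors $M$ and $u$ have covariance operators of bounded norm, because they are Lipschitz in the noise. For such a vector $V$ and any scalar $\zeta$, we have $\sum_b\operatorname{Cov}(\zeta,V_b)^2\le C\operatorname{Var}\zeta$. With $J=J(t)$,
\[
\partial_{y_c}\Psi_{ab}=\operatorname{Cov}(J_{ac},u_b)+\operatorname{Cov}(M_a,(Du\,J)_{bc}),
\qquad\text{so}\qquad\sum_{a,b,c}(\partial_{y_c}\Psi_{ab})^2\le Cn .
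\]
The linear map $A\mapsto\partial_AM_t$ has rank at most $n$. By \eqref{LIPO}, its norm from the Hilbert--Schmidt to the Euclidean norm is at most $\Theta\sqrt n$. Therefore $\sum_{a,b,c}(\partial_{ab}M_t)_c^2\le C\Theta^2n^2$. By Cauchy--Schwarz, this part of \eqref{HAAR} is $O(n^{3/2})$.

The remaining part is
\[
\sum_{a,b}\E\big[\hat u_b\,(V_{ab})_a+\hat M_a\,(Du\,V_{ab})_b\big],\qquad V_{ab}=\int_t^{t'}J(s)\,(A_{ab}F-DF\,A_{ab}M)(M_s)\,ds .
\]
For any operator $B$ and vectors $Y,Z$,
\[
n^{-2}\sum_{a,b}Y_b\,(BA_{ab}Z)_a=\tr B\ (Y,Z)-n^{-1}(Z,BY).
\]
Apply this to both terms, using $A_{ab}=-A_{ba}$ in the second. The traces have bounded second moments and the overlaps concentrate, so the expectations factorize. Dividing \eqref{HAAR} by $n^2$, we obtain $-I(F)=o(1)$.

\smallskip
\emph{Step 2: $I(\nabla H)$ is a boundary term.} We have $J'(s)=J(s)\nabla^2H(M_s)$. It\^o's formula applies to the martingale $\sP_{t'-s}w(M_s)$. Together these give
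\[
R_{w,\nabla H}=R_{wM}',\qquad\Gamma_{w,\nabla H}=2TR_{wM}-\Gamma_{wM}' .
\]
The integrand of $I(\nabla H)$ is thus the derivative of $R_{MM}\Gamma_{uM}-R_{uM}\Gamma_{MM}$. Moreover $\Gamma_{wM}(t)=0$ and $R_{MM}(t')=1$. Since $G=\nabla H-F$, Step 1 gives
\begin{equation}\label{WARD}
I(G)=\Gamma_{uM}(t')-\Gamma_{MM}(t')\,\E\tr Du(M_{t'})+o(1).
\end{equation}

\smallskip
\emph{Step 3: the long time limit.} After $N\to\infty$, replacing $G$ by $G_L$ changes $I(G)$ by at most $C_\tau/L$, uniformly in $t\ge1$. Indeed, the change in a response is bounded by $C_\tau\int|f''-g_L'|\,d\nu_s$. The change in a correlation is bounded by H\"older's inequality for the entries, with exponents $4$ and $4/3$. Both are controlled by the sixth moment bound \eqref{SIX}.

Now let $v$ be $M$ or $G_L$. It\^o's formula and \eqref{IBP} give the fluctuation--dissipation estimate
\[
\frac d{ds}\E\,(w(M_{t'}),v(M_s))=TR_{wv}(s)+O(\sigma(s)^{1/2}).
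\]
Put $r=t'-s$. The responses are bounded, and the correlations are equicontinuous in $r$. By \eqref{ZERO} and Lemma \ref{SEMI}, under $\LIM$ the measure $TR_{wv}\,dr$ converges weakly to $-dc_{wv}(r)$. Also $\Gamma_{wv}$ converges uniformly to
\[
\lan\sP_rw,v\ran-\lan\sP_\tau w,\sP_{\tau-r}v\ran=c_{wv}(r)-c_{wv}(2\tau-r).
\]
So $T\LIM I(G_L)$ is a sum of four Stieltjes integrals.

The bound on the total variation lets us send $L\to\infty$ and then $\tau\to\infty$. In the last limit $c_{wv}(2\tau-r)\to c_{wv}(\infty)$ uniformly for $r\le\tau$. Writing $\tilde c=c-c(\infty)$, the four integrals combine into
\[
-\int_0^\infty d\big(\tilde c_{MG}\,\tilde c_{uM}-\tilde c_{MM}\,\tilde c_{uG}\big)=\lan\tilde M,\tilde G\ran\lan\tilde u,\tilde M\ran-\lan\tilde M,\tilde M\ran\lan\tilde u,\tilde G\ran .
\]
By \eqref{WARD} this equals $T\lan\tilde u,\tilde M\ran-T\lan\tilde M,\tilde M\ran\int\psi'd\nu$. Rearranging gives \eqref{STEIN}.
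\end{proof}

\subsection{The glass}

\begin{proof}[Proof of Theorem \ref{MAIN}(b)]
Fix $\delta\in(0,1)$. We show that $\|\tilde M\|_{\mathcal K}^2<\delta$ for every sequence $t_j$, once $T$ is below a threshold depending only on $\delta$ and $\la$. This is enough, because Lemma \ref{SEMI} gives, for every $\tau$,
\[
\LIM\E\|M_{t+\tau}-M_t\|^2=2\big(c_{MM}(0)-c_{MM}(\tau)\big)\le2\|\tilde M\|_{\mathcal K}^2 .
\]

Suppose then that $T\le1$ and $\|\tilde M\|_{\mathcal K}^2\ge\delta$. The number $\kappa$ of Proposition \ref{HF} satisfies $|\kappa|\le C/\delta$. By its definition, $\lan M,\tilde G+\kappa\tilde M\ran=T$. Taking $\psi=g_L$ in \eqref{STEIN} and letting $L\to\infty$, we obtain
\begin{equation}\label{SMALL}
\|\tilde G+\kappa\tilde M\|_{\mathcal K}^2=T\int(f''+\kappa)\,d\nu\le CT/\delta .
\end{equation}
Thus the matrix fluctuates, while the force $p[M]$ hardly does.

Choose $r$ such that $\|M\|_{\mathcal K}^2-\|\sP_rM\|_{\mathcal K}^2\ge\delta/2$. Take $R=C'/\delta$ with $C'$ large, and let $k,\eps$ be given by Proposition \ref{SIMP}. They depend only on $\delta$ and $\la$. Starting from $M_t$, run $k$ copies of the dynamics for a time $r$ with independent noises. Call the end points $M^1,\dots,M^k$. We check the three conditions of that proposition.

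Condition (i) holds with high probability, by \eqref{SIX} and Theorem \ref{EQ}.

The overlaps $(M^i,M^j)$ concentrate, as in Step 1 above. Their means have $\LIM$ equal to $\|M\|_{\mathcal K}^2$ for $i=j$ and to $\|\sP_rM\|_{\mathcal K}^2$ for $i\ne j$. The limiting Gram matrix has all eigenvalues at least $\delta/2$, which gives (ii).

For any field $w$ and $j\ne1$,
\[
\LIM\E\|w(M^j)-w(M^1)\|^2=2\big(\|w\|_{\mathcal K}^2-\|\sP_rw\|_{\mathcal K}^2\big)\le2\|\tilde w\|_{\mathcal K}^2 .
\]
We apply this to $w=G_L+\kappa M$. For the remainder $G-G_L$, apply the Gaussian Poincar\'e inequality to each entry, conditionally on $O$ and $M_t$. After $N\to\infty$, its mean square difference between two copies is at most
\[
C_r\int(f''-g_L')^2\,d\nu_{t+r}\le C_r'/L^2 .
\]
Letting $L\to\infty$ and using \eqref{SMALL}, we get $\LIM\E\|p[M^j]-p[M^1]\|^2\le CT/\delta$. Since $q\{OM\}=O(\nabla H-p[M])$, the estimate \eqref{LOW} gives the same bound for $q\{OM^j\}-q\{OM^1\}$. By Markov's inequality, (iii) fails with limiting probability at most $CkT/(\delta\eps^2)$.

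If $T$ is so small that this is below $\frac14$, there is a time $t_j$ at which (i)--(iii) all hold with probability at least $\frac12$, for infinitely many $N$. This contradicts Proposition \ref{SIMP}.

The last assertion of (b) follows from $2C(t+\tau,t)=C(t,t)+C(t+\tau,t+\tau)-d(t+\tau,t)$.
\end{proof}

\section{Conclusions}

For a Gaussian initial condition, with $N\to\infty$ taken first, we have shown the following.
\begin{itemize}
\item For the potentials of Theorem \ref{EQ}, the matrix model and the random model have the same Langevin dynamics at every temperature.
\item The quartic double well model is a liquid at high temperature.
\item At low temperature it freezes, and the frozen fraction of $C(t,t)$ tends to one as $T\to0$.
\item The frozen state is not the crystal. The ground state energy density tends to zero along all values of $N$, while the dynamical energy stays above $e_*$.
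\end{itemize}
We have not located the transition or shown that there is only one. The aging regime, where $\tau$ grows with $t$, is not described. The Monte Carlo dynamics of the $\pm1$ model and the conjectures of \cite{P} on the equilibrium free energy are also outside the scope of this paper.

\begin{thebibliography}{99}
\bibitem{P} G. Parisi, \emph{Statistical properties of random matrices and the replica method}, arXiv preprint, January 1997.
\bibitem{BM} J.-P. Bouchaud and M. M\'ezard, J. Physique I {\bf 4} (1994) 1109.
\bibitem{MPR} E. Marinari, G. Parisi and F. Ritort, J. Phys. A {\bf 27} (1994) 7615 and 7647.
\bibitem{CKPR} L. F. Cugliandolo, J. Kurchan, G. Parisi and F. Ritort, \emph{Matrix models as solvable glass models}, Phys. Rev. Lett. {\bf 74} (1995) 1012.
\bibitem{BG95} G. Ben Arous and A. Guionnet, \emph{Large deviations for Langevin spin glass dynamics}, Probab. Theory Related Fields {\bf 102} (1995) 455.
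\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet, \emph{Aging of spherical spin glasses}, Probab. Theory Related Fields {\bf 120} (2001) 1.
\bibitem{DLS} R. Dudeja, Y. M. Lu and S. Sen, \emph{Universality of approximate message passing with semirandom matrices}, Ann. Probab. {\bf 51} (2023).
\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky and L. Pesenti, \emph{Universality of first-order methods on random and deterministic matrices}, arXiv:2604.11729.
\bibitem{FMWW} Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, \emph{Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model}, arXiv:2607.10102.
\bibitem{SW} R. Speicher and A. Wendel, \emph{Entrywise application of non-linear functions on orthogonally invariant matrices}, arXiv:2412.06943.
\bibitem{YD} Y. Yun and R. Dudeja, \emph{Denoising rotationally invariant matrices beyond Gaussian noise}, arXiv:2612.43216.
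\bibitem{AMP} K. Ahn, D. Medarametla and A. Potechin, \emph{Graph matrices: norm bounds and applications}, arXiv:1604.03423.
\bibitem{CPTX} S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu, \emph{Sharp phase transition for ellipsoid fitting}, arXiv:2608.12415.
\bibitem{PX} A. Potechin and J. Xu, \emph{Sharp Lov\'asz-theta bounds on random graphs}, arXiv:2609.30064.
\bibitem{JP} C. Jones and L. Pesenti, \emph{Fourier analysis of iterative algorithms}, arXiv:2404.07881.
\bibitem{RSF} S. Rangan, P. Schniter and A. K. Fletcher, \emph{Vector approximate message passing}, IEEE Trans. Inform. Theory {\bf 65} (2019) 6664.
\bibitem{CDK} L. F. Cugliandolo, D. S. Dean and J. Kurchan, Phys. Rev. Lett. {\bf 79} (1997) 2168.
\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, \emph{Locally stationary distributions: a framework for analyzing slow-mixing Markov chains}, FOCS 2024.
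\bibitem{BBM} A. Barrat, R. Burioni and M. M\'ezard, J. Phys. A {\bf 29} (1996) 1311.
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{CP} E. J. Cand\`es and Y. Plan, IEEE Trans. Inform. Theory {\bf 57} (2011) 2342.
\bibitem{BG97} G. Ben Arous and A. Guionnet, \emph{Large deviations for Wigner's law and Voiculescu's non-commutative entropy}, Probab. Theory Related Fields {\bf 108} (1997) 517.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, second edition, Birkh\"auser, 2008.
\end{thebibliography}

\end{document}
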